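# A Short Consistency Proof for the Universal Test for Memory Words

Claude

*Autonomous unpublished manuscript*

***Abstract*—Morvai and Weiss gave a test which, for any stationary ergodic process on a finite or countable alphabet and any set S of words, eventually almost surely decides correctly whether every word of positive probability in S is a memory word. We give a short self-contained proof of their theorem, for the same test and the same range of parameters. The probability of a false rejection is estimated by a single application of Markov's inequality, to a sum of terms $e^L-1-L$ in which $L$ is a log-likelihood ratio. The error bound keeps its exponent, and its polynomial factor drops from order $n^6$ to order $n^2$.**

***Index Terms*—Memory words, stationary processes, universal tests, likelihood ratios**

## I. Introduction

A word is a memory word of a stationary process if, once it has just been observed, the earlier outputs give no further information about the next one. Many structural questions ask whether all words in some list have this property. For instance, a process is a first order Markov chain exactly when each of its letters of positive probability is a memory word. Morvai and Weiss [7, Theorem 1] showed that one test eventually answers every such question correctly, for all stationary ergodic processes on a finite or countable alphabet. Our purpose is to simplify the proof of that theorem.

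That the test rejects when it should is immediate from the ergodic theorem. The work lies in showing that it accepts when it should. The empirical transition probabilities of infinitely many words have to be controlled at once, with no mixing assumption.

The argument in [7], like the earlier ones in [5] and [6], does this by fixing a position in the sample and following the recurrences of the word seen there, both forwards and backwards in time. A lemma from [5] shows that the letters after these recurrences are conditionally independent. Hoeffding's inequality is then summed over positions, lengths and numbers of recurrences, and the resulting series is compared with an integral.

For finite alphabets there are also martingale methods. The exponential martingale $e^L$ used below is standard, and Garivier and Leonardi [2, Appendix A] apply it to transition counts; see also Gallo and Leonardi [1]. Closest to the present paper is the work of Oliveira [8]. He controls all words at once by an "economical" form of Freedman's inequality, and relates this to the idea of Morvai and Weiss. His alphabet is finite, and its size enters his confidence radii. The principle that words which are unlikely to be seen should cost little in a union bound belongs to these earlier works.

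Our contribution is a more direct way to carry out this principle. The usual Chernoff argument applies Markov's inequality to $e^L$. This has mean one for every word, so it cannot be summed over infinitely many words. We use $e^L-1-L$ instead. It is still nonnegative and grows just as fast, but its mean is at most a constant times the expected number of occurrences of the word. These numbers add up to the number of subwords of the sample, whatever the alphabet.

No recurrence times, stopping times or independence lemma are needed, and no concentration inequality is quoted. The only outside results used are the ergodic theorem, Markov's inequality and the Borel–Cantelli lemma. Two elementary facts are proved in the Appendix.

## II. Results

Let $\{X_n\}$ be a stationary ergodic process with values in a finite or countably infinite alphabet $\mathcal X$. Write $X_s^t=(X_s,\dots,X_t)$, which is the empty word when $s>t$. Let $\mathcal X^*$ be the countable set of all finite words, the empty one included. For a word $u$ of length $k$ put $p(u)=P(X_1^k=u)$. If $p(u)>0$ and $x\in\mathcal X$, put $p(x|u)=p(ux)/p(u)$.

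*Definition 1:* A word $w$ with $p(w)>0$ is a *memory word* if $p(x|zw)=p(x|w)$ for every nonempty word $z$ and every letter $x$ with $p(zwx)>0$.

We recall the test of [7]. For a word $u$ of length $k$ and a letter $x$, the sample $X_0^n$ gives the counts

$$a(u,x)=\#\{k\le t\le n: X_{t-k}^{t}=ux\},\qquad b(u)=\#\{k\le t\le n: X_{t-k}^{t-1}=u\}$$

and the estimate

$$\hat p_n(x|u)=\frac{(a(u,x)-1)^+}{(b(u)-1)^+},$$

with $0/0=0$. Fix $0<\gamma<1$ and $0<\beta<(1-\gamma)/2$. Call a word *frequent* if it occurs more than $n^{1-\gamma}+1$ times in $X_0^{n-1}$.

*Definition 2:* For $S\subseteq\mathcal X^*$, set $TEST_n(S)=NO$ if there are a word $w\in S$, a nonempty word $z$ and a letter $x$ such that $zwx$ is frequent and

$$|\hat p_n(x|w)-\hat p_n(x|zw)|>n^{-\beta}. \tag{1}$$

Otherwise set $TEST_n(S)=YES$.

The following is Theorem 1 of [7], with a sharper bound.

*Theorem 1:* Let $\{X_n\}$ be stationary and ergodic on a finite or countable alphabet, let $\beta,\gamma$ be as above, and let $S\subseteq\mathcal X^*$ be arbitrary.

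(i) If $S$ contains a word of positive probability that is not a memory word, then $TEST_n(S)=NO$ eventually almost surely.

(ii) If every word of positive probability in $S$ is a memory word, then for all $n\ge1$

$$P(TEST_n(S)=NO)\le 122\,(n+2)^2\,e^{-n^{1-\gamma-2\beta}/2}, \tag{2}$$

and $TEST_n(S)=YES$ eventually almost surely.

The bound in [7] is $12n^6e^{-n^{1-\gamma-2\beta}/2}$ for $n>2^{1/(1-\gamma-2\beta)}$. It follows from (2), since such $n$ are at least $3$, and $122(n+2)^2\le12n^6$ for $n\ge3$.

*Proof:*

(i) There are $w\in S$, a nonempty word $z$ and a letter $x$ with $p(zwx)>0$ and $p(x|w)\ne p(x|zw)$. By the ergodic theorem, almost surely $zwx$ is frequent for all large $n$, and the left side of (1) has a positive limit. The right side tends to zero.

(ii) Fix $n$, and put $\delta=n^{-\beta}\le1$ and $y=n^{1-\gamma}\delta^2/2$. To each memory word $u$, letter $x$ and $\lambda\in\{2\delta,-2\delta\}$ attach the quantities

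$$a=a(u,x),\quad b=b(u),\quad p=p(x|u),\quad \varphi=\log(1-p+pe^\lambda),\quad L=\lambda a-\varphi b .$$

Define

$$T=\sum_{u,x,\lambda}\left(e^L-1-L\right),$$

a countable sum of nonnegative terms. We show that $T$ has a small mean, and that it is large whenever the test says NO.

*The mean of $T$.* Let $k$ be the length of $u$. Then $e^L=\prod_{t=k}^nF_t$, where

$$F_t=\begin{cases}\exp\left(\lambda 1_{\{X_t=x\}}-\varphi\right)&\text{if }X_{t-k}^{t-1}=u,\\ 1&\text{otherwise.}\end{cases}$$

On the event $X_{t-k}^{t-1}=u$ we have $P(X_t=x|X_0^{t-1})=p$, by Lemma 1. So $E(F_t|X_0^{t-1})=1$ for each $t$, and hence $Ee^L=1$. Stationarity gives $Ea=p\,Eb$, and Lemma 2 gives $\varphi\le p(e^\lambda-1)$. As $|\lambda|\le2$,

$$E\left(e^L-1-L\right)=\varphi\,Eb-\lambda\,Ea\le(e^\lambda-1-\lambda)\,Ea\le5\,Ea. \tag{3}$$

Each pair $0\le k\le t\le n$ is counted in exactly one of the numbers $a(u,x)$, $u\in\mathcal X^*$, $x\in\mathcal X$. These numbers therefore add up to $(n+1)(n+2)/2$. Summing (3) over $u$, $x$ and the two values of $\lambda$ yields

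$$E(1+T)\le1+5(n+1)(n+2)\le5(n+2)^2. \tag{4}$$

*The size of $T$ when the test says NO.* Take $w,z,x$ as in Definition 2. Almost surely every word in the sample has positive probability. So $w$ is a memory word, and by Lemma 1 so is $zw$, with $p(x|zw)=p(x|w)$. By (1), one of the two words $u\in\{w,zw\}$ satisfies $|\hat p-p|>\delta/2$, where $\hat p=\hat p_n(x|u)$.

Since $zwx$ is frequent, $b\ge a>n^{1-\gamma}+1$. In particular $a-1=(b-1)\hat p$. Choose $\lambda=\pm2\delta$ with the sign of $\hat p-p$, so that

$$\lambda(\hat p-p)-\lambda^2/8>\delta^2-\delta^2/2=\delta^2/2 .$$

The inequality $\varphi\le\lambda p+\lambda^2/8$ of Lemma 2 now gives

$$\begin{aligned}
L&\ge\lambda(a-pb)-b\lambda^2/8\\
&=(b-1)\left(\lambda(\hat p-p)-\lambda^2/8\right)+\lambda(1-p)-\lambda^2/8\\
&>y-5/2 .
\end{aligned}$$

Because $e^s\ge2s$ for all real $s$, it follows that

$$1+T\ge e^L-L\ge\tfrac12e^L>\tfrac12e^{y-5/2}. \tag{5}$$

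By (4), (5) and Markov's inequality,

$$P(TEST_n(S)=NO)\le10e^{5/2}(n+2)^2e^{-y}.$$

This proves (2), since $10e^{5/2}<122$. The bound is summable in $n$ because $1-\gamma-2\beta>0$, and the last assertion follows from the Borel–Cantelli lemma. ∎

*Remark 1:* The variable $e^L$ is a likelihood ratio. It corresponds to changing the probability of $x$ after $u$ from $p$ to $pe^{\lambda-\varphi}$. The left side of (3) is the relative entropy of the true law of $X_0^n$ with respect to the changed law, written as in the textbook proof that relative entropy is nonnegative. Each alternative thus enters the union bound at the cost of its relative entropy, and these costs have a finite sum.

*Remark 2:* In [7] one is subtracted from both counts in order to obtain conditional independence. Here the subtraction only causes the loss of $5/2$ in the lower bound for $L$. With the ordinary estimate $\hat p=a/b$ the same computation gives $L>y$, so Theorem 1 holds for that version of the test as well.

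## III. Appendix

The first lemma removes the restriction $p(zwx)>0$ from Definition 1.

*Lemma 1:* If $w$ is a memory word and $z$ is a word with $p(zw)>0$, then $p(x|zw)=p(x|w)$ for all letters $x$, and $zw$ is a memory word.

*Proof:* The probability distributions $p(\cdot|zw)$ and $p(\cdot|w)$ agree on the support of the first. Both therefore give that support mass one, so they are equal. Applying this also to $z'z$ in place of $z$ gives $p(\cdot|z'zw)=p(\cdot|w)=p(\cdot|zw)$ whenever $p(z'zw)>0$. ∎

The second inequality of the next lemma is due to Hoeffding [3]. The argument is the usual one.

*Lemma 2:* For $0\le p\le1$ and real $\lambda$, the function $\varphi(\lambda)=\log(1-p+pe^\lambda)$ satisfies

$$\varphi(\lambda)\le p(e^\lambda-1)\qquad\text{and}\qquad\varphi(\lambda)\le\lambda p+\lambda^2/8 .$$

*Proof:* The first inequality is $\log(1+s)\le s$. For the second, note that $\varphi(0)=0$, $\varphi'(0)=p$ and $\varphi''=q(1-q)\le1/4$, where $q=pe^\lambda/(1-p+pe^\lambda)$. Now apply Taylor's formula. ∎
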